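# Social Distancing in Shifts during an Epidemic: Optimal Asymmetric Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical people need not follow the same social distancing schedule. This paper studies how much such asymmetry can gain. We consider a continuum of identical players who share one public space, do not know their infection state, and can stay home completely. The generation interval is Gamma distributed with shape $n$, and $R>1$ is the reproduction number at full activity. We seek the largest mean activity that keeps the attack rate vanishingly small over a long horizon, for a seed that is not exponentially small in the horizon. Every player may have her own measurable schedule. For $n\ge3$ we prove that the answer is $P_n^{-1}(R^{-1/n})$, where $P_n$ is the polygon with vertices $(1/k,k^{-1-1/n})$. The optimum is approached by slowly rotating $k$ and $k+1$ equal cohorts, and along every optimal sequence of schedules the active fraction concentrates on $1/k$ and $1/(k+1)$. For $2\le n<3$ we prove the same when $R\ge3^{n+1}$. We then study the game with linear utility of activity, for $n\ge3$, costly infection and a small seed. Personal caps on activity approach the optimum in Nash equilibrium, while the best equilibria under a common cap reach only $R^{-1/n}$.

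## 1 Introduction

Without a vaccine or mass testing, an epidemic is contained by limiting the time that people spend in public places. A government must decide how much activity to allow, and also how to distribute it over people and over time. During COVID-19, proposals ranged from uniform limits to alternating shifts.

Models of these decisions usually build on the equations of Kermack and McKendrick [1]. Game-theoretic studies such as [2, 3] analyze equilibria in which all susceptible people behave alike. Kordonis, Lagos and Papavassilopoulos [4] gave each player her own action and her own infection probabilities. They proved that equilibrium strategies are nested. They also found numerically that identical players may choose different strategies, and examined which cap on activity minimizes the mean cost. A separate literature designs schedules. It includes cyclic lockdowns [5, 6, 7], the weekly alternation of two halves of the population [8], and the frequency of rotation within an organization [9]. These works compare schedules from a prescribed family. To our knowledge, none determines the optimum over all individual schedules.

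This paper asks which asymmetric solution is best. We keep the contact structure of [4], allow complete isolation, and replace the exponential generation interval by a Gamma distribution of shape $n$. For $n\ge3$ we find the largest activity compatible with long-run suppression, for every $R>1$. Any fraction of the population may be active, and players may be regrouped at any speed. Nevertheless, the optimum uses a whole number of equal cohorts. For $R\le2^{n+1}$ it alternates between complete opening and a rotation of two halves. In that range, the best Nash equilibrium under a common cap loses $2-2^{-1/n}$ times as much activity, in the limit of Section 4.

The main difficulty is to bound all schedules at once. A first estimate uses Jensen's inequality, as Clairambault, Gaubert and Perthame [10] do for Floquet exponents, but in each player's own activity time. It is blind to the integrality of the number of cohorts, but it shows that switching has a cost. A second estimate samples the schedule at random times and ranks the players by infectiousness. It detects integrality, with an error that the switching cost pays for. The ranking argument borrows the idea of layering from Mirsky's theorem [11] and the idea of weight functions from bin packing [12].

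Section 2 describes the model, and Section 3 gives the optimum and its structure. Section 4 treats Nash equilibria, and Section 5 gives examples. All proofs are in the Appendix.

## 2 The Model

Players are indexed by $i\in[0,1)$, with Lebesgue measure $\mu$. The action $u^i(t)$ is the socialization of player $i$ at time $t\in[0,T]$.

**Assumption 1** *(Schedules).* A schedule is any jointly measurable function $(i,t)\mapsto u^i(t)\in[0,1]$. Actions do not depend on infection states, which are unobserved.

**Assumption 2** *(Generation interval).* For a real $n\ge1$ and a suitable time unit, infectiousness at time $\tau$ after infection is
$$g_n(\tau)=e_n(\tau)e^{-\tau},\qquad e_n(\tau)=\tau^{n-1}/\Gamma(n).$$

Write $\bar g_n(t)=\int_t^\infty g_n$. Let $S^i$ be the probability that player $i$ is susceptible, $I^i$ her expected infectiousness, and $I^f$ the density of infectiousness in public places. The dynamics is
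$$\dot S^i=-Ru^iS^iI^f,\qquad I^i(t)=\varepsilon\bar g_n(t)-\int_0^tg_n(t-s)\dot S^i(s)\,ds,\qquad I^f=\int u^iI^i\,\mu(di),\tag{1}$$
with $S^i(0)=1-n\varepsilon\in(0,1)$ and $R>1$. The seed term corresponds to a constant incidence $\varepsilon$ before time zero. The usual contraction argument for Volterra equations gives a unique bounded solution.

**Remark 1.** For $n=1$, (1) is the SIR dynamics of [4], with the maximum action scaled to one. For integer $n$ it has $n-1$ latent stages and one infectious stage, all of equal mean. Thus $n=2$ is an SEIR model. The Gamma fits for COVID-19 in [13] have shapes of about 7 and 9.

The mean action, its time average, and the attack rate are
$$\rho(t)=\int u^i(t)\,\mu(di),\qquad\bar\rho=\frac1T\int_0^T\rho\,dt,\qquad z=1-\int S^i(T)\,\mu(di).$$

**Definition 1.** A sequence of horizons, seeds and schedules is *suppressing* if $T\to\infty$, $z\to0$ and $\log(1/\varepsilon)=o(T)$. The *sustainable activity* $\rho^*$ is the supremum of $\limsup\bar\rho$ over such sequences. A suppressing sequence is *optimal* if $\bar\rho\to\rho^*$.

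The condition on $\varepsilon$ excludes seeds so small that the epidemic can grow unnoticed for a positive fraction of the horizon.

## 3 Analysis of the Sustainable Activity

### 3.1 Rotating cohorts

A *round of order $m$* consists of $m$ shifts of equal length. In the $j$th shift, the cohort $[(j-1)/m,j/m)$ plays 1 and everybody else plays 0. A round of order $\infty$ is a single shift in which everybody plays 0. A *rota* of period $L$ alternates two rounds, of orders $m_1,m_2$ and lengths $\vartheta_1L,\vartheta_2L$, where $\vartheta_1+\vartheta_2=1$. Its mean activity is $\vartheta_1/m_1+\vartheta_2/m_2$.

**Proposition 1.** *Let $n\ge1$, and suppose that*
$$\beta:=R^{1/n}\big(\vartheta_1m_1^{-1-1/n}+\vartheta_2m_2^{-1-1/n}\big)<1.$$
*Let $v$ be the corresponding rota, with $L$ sufficiently large. There are $u_m,B,\alpha>0$, independent of $T$ and $\varepsilon$, such that every schedule with $u^i(t)\le\max\{v^i(t),u_m\}$ satisfies $I^f(t)\le B\varepsilon e^{-\alpha t}$ and $z\le B\varepsilon$.*

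*Proof.* See Appendix A.1.

Let $P_n:[0,1]\to[0,1]$ be the increasing convex function that is affine on each interval $[\frac1{k+1},\frac1k]$ and satisfies
$$P_n(0)=0,\qquad P_n(1/k)=k^{-1-1/n},\quad k=1,2,\dots$$
Taking orders $k$ and $k+1$ shows that rotas sustain every activity $\rho$ with $R^{1/n}P_n(\rho)<1$.

### 3.2 Optimality among all schedules

The main result is the converse. It holds on every finite horizon. Put $R_z=R(1-z)e^{-Rz}$.

**Theorem 1.** *If $n\ge3$, every schedule satisfies*
$$R_z^{1/n}\,P_n(\bar\rho)\le1+\frac1T\log\Big(1+\frac1\varepsilon\Big).\tag{2}$$
*The same holds if $n\ge2$ and $\bar\rho\le1/3$. For every $n\ge1$, (2) holds with the smaller quantity $\bar\rho^{\,1+1/n}$ in place of $P_n(\bar\rho)$.*

*Proof.* See Appendices A.2–A.6.

**Theorem 2.** *Suppose that $n\ge3$, or that $n\ge2$ and $R\ge3^{n+1}$. Then*
$$\rho^*=P_n^{-1}(R^{-1/n}).$$
*Choose $k$ with $\frac1{k+1}\le\rho^*\le\frac1k$. Along every optimal sequence:*

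*(i) For each $\eta>0$, the fraction of time during which $\rho(t)$ is farther than $\eta$ from $\{\frac1{k+1},\frac1k\}$ tends to zero.*

*(ii) For each $\tau>0$,*
$$\frac1T\int_\tau^T\!\!\int\Big[u^i(t)(1-u^i(t))+|u^i(t)-u^i(t-\tau)|\Big]\mu(di)\,dt\to0.$$

*Proof.* See Appendix A.7.

Part (ii) says that optimal actions are asymptotically extreme and are held for many generations.

**Remark 2.** The polygon has a simple explanation for very slow schedules. Call $\log(e^tI^i)$ the level of player $i$. It stays nearly fixed while she is at home. A group of mass $\rho$ that goes out together quickly reaches the level of its highest members, and then rises at speed $(R\rho)^{1/n}$. Each level is therefore passed by a whole number of disjoint groups, and equal groups are best. Theorem 1 shows that fast switching, gradual regrouping and partial activity cannot evade this restriction.

**Remark 3.** For every $n\ge1$, our bounds give $P_n^{-1}(R^{-1/n})\le\rho^*\le R^{-1/(n+1)}$. In particular, rotating $k$ cohorts is optimal whenever $R=k^{n+1}$. Theorem 2 needs some restriction on $n$. Constant equal actions sustain any activity below $R^{-1/2}$. This is optimal for $n=1$, and it beats the polygon when $n\le1.4$ and $R$ is close to one.

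**Remark 4.** In [4] the actions have a positive lower bound $u_m$. Theorem 1 applies to such schedules unchanged. By Proposition 1, the value in Theorem 2 is also the limit of the constrained optimum as $u_m\downarrow0$.

## 4 Nash Equilibria under Common and Personal Caps

Player $i$ now chooses her action to minimize
$$J^i=G(1-S^i(T))-\int_0^Tu^i\,dt.$$
This is the cost of [4] without the term for enjoying the company of others. The government imposes measurable caps $u^i(t)\le v^i(t)$. A cap is *common* if it does not depend on $i$. It may still depend on time. A *Nash equilibrium* is a schedule in which almost every $u^i$ minimizes $J^i$ under the cap, given $I^f$. Welfare per unit time is
$$W=-\frac1T\int J^i\,\mu(di)=\bar\rho-Gz/T.$$

**Assumption 3** *(Costly infection and a small seed).* $T\to\infty$, $G/T\to\infty$, $\varepsilon G\to0$ and $\log(1/\varepsilon)=o(T)$.

For example, one may take $G=T^2$ and $\varepsilon=T^{-3}$.

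**Theorem 3.** *Let $n\ge3$, and let Assumption 3 hold.*

*(i) Every sequence of schedules has $\limsup W\le\rho^*$. For each $w\in(0,\rho^*)$ there are fixed periodic caps under which the Nash equilibrium is eventually unique up to null sets, and $W\to w$.*

*(ii) Every sequence of Nash equilibria under common caps has $\limsup W\le R^{-1/n}$. Each $w\in(0,R^{-1/n})$ is obtained as in (i) with a common cap.*

*Proof.* See Appendix A.8.

Under a common cap, the asymmetry that arises in equilibrium does not help. The strategies are nested, so the same people keep meeting, and transmission is at least as high as under equal actions.

**Corollary 1.** *If $n\ge3$ and $1<R\le2^{n+1}$, then*
$$1-\rho^*=\frac{1-R^{-1/n}}{2-2^{-1/n}}.$$
*Under Assumption 3, requiring a common cap therefore multiplies the smallest limiting equilibrium loss $1-W$ by exactly $2-2^{-1/n}$.*

*Proof.* The edge of $P_n$ over $[\frac12,1]$ has slope $2-2^{-1/n}$. ∎

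## 5 Numerical Examples

The table evaluates the formulas for $n=3$.

| $R$ | Constant equal actions | Best common cap | Optimum $\rho^*$ | Bound $R^{-1/4}$ |
|---|---|---|---|---|
| 2.4 | 0.645 | 0.747 | 0.790 | 0.803 |
| 6 | 0.408 | 0.550 | 0.627 | 0.639 |
| 16 | 0.250 | 0.397 | 0.500 | 0.500 |

For $R=2.4$, the limiting rota is completely open 58% of the time and rotates two halves for the rest. By Theorem 2(i), no way of keeping 79% of the population active at all times does as well.

For the SEIR case $n=2$ with $R=2.4$, Remark 3 gives $0.725<\rho^*<0.747$, compared with $0.645$ for constant equal actions.

## 6 Conclusion

For Gamma generation intervals of shape at least 3, we determined the largest activity that any asymmetric schedule can sustain while suppressing an epidemic. Slow rotations of a whole number of equal cohorts approach it. In the limit of Section 4, personal caps approach it in equilibrium and common caps do not.

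We have not proved the formula for $2\le n<3$ and $R<3^{n+1}$, except at $R=2^{n+1}$. Other open cases are a fixed positive minimum action, several types of players, and utility from company. Long shifts also produce very low prevalence at times, so a finite-population version would be of interest.

## Appendix: Proofs

Throughout, $p=1/n$, $y^\pm=\max\{\pm y,0\}$ and $C(t,s)=\int u^i(t)u^i(s)\,\mu(di)$. The letter $B$ denotes constants that may change from line to line.

### A.1 Proof of Proposition 1

Since $S^i\le1$, the function $h=e^tI^f$ satisfies
$$h\le\varepsilon e^t\bar g_n+\mathcal Kh,\qquad\mathcal Kh(t)=R\int_0^te_n(t-s)C(t,s)h(s)\,ds.$$
Fix $\eta>0$ with $(1+\eta)\beta<1$. Define a function $w$ with $w(0)=1$ as follows. All shifts of a round of order $m$ start from the same value of $w$. During each of them, $w$ grows exponentially at rate $(1+\eta)(R/m)^p$. The next round starts from the final value multiplied by $L^{n+1}$.

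First take $u_m=0$. The current shift contributes at most $(1+\eta)^{-n}w(t)$ to $\mathcal Kw(t)$. The other shifts of the current round contribute nothing. The $j$th previous round contributes at most $RL\,e_n((j+1)L)L^{-j(n+1)}w(t)$, and these terms sum to $O(1/L)w(t)$. So $\mathcal Kw\le\theta w$ for some $\theta<1$ when $L$ is large.

A positive $u_m$ raises the bound on $C$ by at most $u_m$. For fixed $L$ this adds at most $Bu_mw$, so we can keep $\theta<1$.

The function $e^t\bar g_n$ grows polynomially and is therefore at most $Bw$. Hence $\sup_{[0,T]}h/w\le B\varepsilon/(1-\theta)$. Over one period, $\log w$ increases by $(1+\eta)\beta L+2(n+1)\log L$, which is less than $L$ for large $L$. This proves the decay of $I^f$. Finally, $z\le n\varepsilon+R\int I^f$. ∎

### A.2 Reduction to a periodic inequality

Fix any schedule. Integrating (1) gives $\int_0^TI^f\le z$, and hence $RS^i(t)\ge R_z$.

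Extend $u$ to $\mathbb R$ with period $T$, and extend $I^f$ from $[0,T)$ by $I^f(t+T)=(1+1/\varepsilon)I^f(t)$. Then $\int_{-\infty}^0I^f\le\varepsilon z$. For $s<0\le t$ we have $g_n(t-s)\le\bar g_n(t-s)\le\bar g_n(t)$ and $C(t,s)\le\rho(t)$. Since $R_zz<1/2$, half of the seed term covers the added past. Thus, on $[0,T)$,
$$I^f(t)\ge\frac\varepsilon2\bar g_n(t)\rho(t)+R_z\int_{-\infty}^tg_n(t-s)C(t,s)I^f(s)\,ds.$$

Let $c$ be any measurable $T$-periodic function with $0<c_-\le c\le c_+$. Introduce the time $x=R_z^p\int_0^tc$, and regard all functions as functions of $x$. Let $X$ be the period in this time. Put
$$D(y,x)=\int_y^x\frac1c,\qquad H=\frac{e^tI^f}c,\qquad\Lambda=T+\log(1+1/\varepsilon).$$
Since $e^t\bar g_n(t)\ge1$, the locally bounded function $H$ satisfies
$$c(x)H(x)\ge\frac\varepsilon2\rho(x)\mathbf 1_{x\ge0}+\int_{-\infty}^xe_n(D(y,x))C(x,y)H(y)\,dy,\qquad H(x+X)=e^\Lambda H(x).\tag{3}$$
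We must bound $\Lambda$ from below. The amount of switching is measured by
$$\gamma(s)=\int_0^X\!\!\int u^i(x)(1-u^i(x-s))\,\mu(di)\,dx,\qquad Q=(n-1)\int_0^\infty\frac{g_n(\tau)}\tau\int_0^\tau\gamma(s)\,ds\,d\tau.$$
By periodicity, $\gamma$ is even. For $n>1$ we have $Q=\int_0^\infty\bar g_{n-1}\gamma$.

**Lemma 1.** *If $n\ge2$, then $\int_0^\infty g_1\gamma\le Q/(n-1)$ and $\int_0^\infty g_n\gamma\le2Q/(n-1)$.*

*Proof.* For numbers in $[0,1]$, $u(1-u'')\le u(1-u')+u'(1-u'')$. So $\gamma$ is subadditive, and
$$\gamma(\tau)\le\frac2\tau\int_0^\tau\gamma.\tag{4}$$
This gives the second claim.

By Parseval's identity, $\gamma$ is a nonnegative combination of the constant 1 and functions $1-\cos\omega s$. For the constant, the first claim is an equality. For $\omega=\tan\theta$ with $0<\theta<\pi/2$,
$$\int_0^\infty\bar g_{n-1}(s)\cos\omega s\,ds=\cos^n\theta\,\frac{\sin((n-1)\theta)}{\sin\theta}\le(n-1)\cos^2\theta=(n-1)\int_0^\infty g_1(s)\cos\omega s\,ds.$$
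This gives the first claim for $1-\cos\omega s$. ∎

### A.3 The cost of switching

Put $\zeta=\log(\rho/c^n)$, with $\rho\zeta=0$ where $\rho=0$, and put $\kappa=\log(1+c_-/c_+)$.

**Lemma 2.** *For every $n\ge1$,*
$$n\Lambda\ge\int_0^X\rho\,(n+\zeta)\,dx+\kappa Q.$$

*Proof.* Discard the players whose action vanishes almost everywhere. For the others, let $x^i_\tau$ be the largest point with $\int_{x^i_\tau}^xu^i=\tau$. Write $D=D(x^i_\tau,x)$. Changing variables in (3),
$$c(x)H(x)\ge\int u^i(x)\int_0^\infty g_n(\tau)\,e^\tau(D/\tau)^{n-1}H(x^i_\tau)\,d\tau\,\mu(di).$$
Where $\rho(x)>0$, apply Jensen's inequality to the logarithm, with the probability measure $\rho^{-1}u^i\mu(di)\,g_n(\tau)d\tau$. Multiply by $\rho(x)$ and integrate over a period. The function $\rho\log H$ is integrable, because $H\ge\varepsilon\rho/(2c_+)$ on $[0,X)$.

In the activity time of player $i$, the map $x\mapsto x^i_\tau$ is a translation by $-\tau$. Since $\log H$ gains $\Lambda$ per period,
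$$\int_0^Xu^i(x)\big[\log H(x)-\log H(x^i_\tau)\big]dx=\tau\Lambda.$$
The remaining players have mass at most one, and $\Lambda>0$. Hence
$$n\Lambda\ge\int_0^X\rho\Big(n+\log\frac\rho c\Big)dx+(n-1)\int_0^\infty g_n(\tau)\int\!\!\int_0^Xu^i\log\frac D\tau\,dx\,\mu(di)\,d\tau.\tag{5}$$

Split $D=D_1+D_0$, where $D_1$ and $D_0$ are the integrals of $u^i/c$ and $(1-u^i)/c$ over $[x^i_\tau,x]$. Jensen's inequality and translation in activity time give
$$\int_0^Xu^i\log(D_1/\tau)\,dx\ge-\int_0^Xu^i\log c\,dx.$$
Let $q=\tau^{-1}\int_0^\tau(1-u^i(x-s))\,ds\in[0,1]$. Since $x^i_\tau\le x-\tau$, we have $D_0\ge q\tau/c_+$. Also $D_1\le\tau/c_-$. Therefore
$$\log(D/D_1)\ge\log(1+qc_-/c_+)\ge\kappa q.$$
Substituting both estimates in (5) proves the lemma. ∎

If $\bar\rho>0$, the constant choice $c=\bar\rho^{\,p}$ gives $\int\rho\zeta\ge0$. Hence $\Lambda\ge\bar\rho X=R_z^pT\bar\rho^{\,1+p}$. This is the last assertion of Theorem 1.

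### A.4 A functional of the ranks

From now on $n\ge2$. Fix $k\ge1$. Write the edge of $P_n$ over $[\frac1{k+1},\frac1k]$ as $(\rho-\rho_0)/V$. Then $\rho_0>0$ and
$$k^p/V=1+k\big(1-(1+1/k)^{-p}\big).\tag{6}$$
The function $f(\rho)=(\rho-\rho_0)\rho^{-p}$ is strictly concave, and it equals $V\rho$ at both ends of this interval. Its slopes at $1/k$ and $1/(k+1)$ are, respectively,
$$a=k^p-pV,\qquad b=(k+1)^p-pV,\qquad\text{with }\ V/2\le a<V<b.$$
The minimum of the two tangents is
$$F(\rho)=\min\Big\{a\rho+\frac{V-a}k,\ b\rho-\frac{b-V}{k+1}\Big\}\ge f(\rho).$$
Set $\Delta=b-a$, $\lambda=a-\Delta$ and $\chi(\rho)=F(\rho)-\lambda\rho$. The function $\chi$ is increasing.

Divide $[0,1]$ into $k+1$ *light* intervals of length $\frac{b-V}{(k+1)\Delta}$, separated by $k$ *heavy* intervals of length $\frac{V-a}{k\Delta}$. Let $\phi=\Delta$ on the light intervals and $\phi=2\Delta$ on the heavy ones. Then $\int_0^1\phi=V-\lambda$. Any interval $J\subset[0,1]$ either contains a whole heavy interval or meets at most one light interval. The two cases give the two terms in $F$, so
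$$\int_J\phi\ge\chi(|J|).\tag{7}$$
This is where the integrality of $k$ is used.

For a bounded function $M$ on a probability space, let $M^\uparrow$ be its increasing rearrangement on $[0,1]$. Define $\Phi(M)=\int_0^1\phi M^\uparrow$. We write $|A|$ for the measure of a set.

**Lemma 3.**

*(i) $\Phi(M')-\Phi(M)\ge\Delta\int(M'-M)^+-2\Delta\int(M'-M)^-$.*

*(ii) If $M$ is constant on a set $A$ of measure $\rho$, then for every real $\theta$,*
$$\Phi(M+\theta\mathbf 1_A)-\Phi(M)\ge\chi(\rho)\theta-(b\rho-F(\rho))\theta^-.$$

*(iii) $\Phi(M)\le(V-\lambda)\log\big(2\int e^M\big)$.*

*Proof.* Rearrangement preserves order and integrals. Passing from $M$ to $M'$ through $\min\{M,M'\}$ gives (i).

For $\theta<0$, (ii) follows from (i). For $\theta\ge0$, put $M'=M+\theta\mathbf 1_A$. Then
$$\Phi(M')-\Phi(M)=\int_{\mathbb R}\int_{|\{M'\le y\}|}^{|\{M\le y\}|}\phi(q)\,dq\,dy.$$
The inner limits differ by $\rho$ for $y$ in an interval of length $\theta$, and they agree otherwise. Now apply (7).

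Part (iii) is Jensen's inequality for the density $\phi/(V-\lambda)$, which is at most 2. ∎

### A.5 Sampling the schedule at random times

Let $\hat\rho$ be the point of $[\frac1{k+1},\frac1k]$ nearest to $\rho$. Choose $c=\hat\rho^{\,p}$, so that $\zeta=\log(\rho/\hat\rho)$. Define
$$\Psi(\rho)=\chi(\rho)(n+\zeta)-(b-V)\hat\rho\,(e^\zeta-1-\zeta)\mathbf 1_{\zeta<0},\qquad E_n=\frac{4\log2-1}{n-1}+\frac{\log2}{2n}.$$
The function $\Psi$ extends continuously to zero, with $\Psi(0)=-(n-1)(b-V)/(k+1)$.

**Lemma 4.** *For $n\ge2$,*
$$n(V-\lambda)\Lambda\ge\int_0^X\Psi(\rho)\,dx-E_n\Delta\,Q.$$

*Proof.* We construct random levels whose exponentials grow, in mean, no faster than $H$. Players who meet receive exactly equal levels, so Lemma 3(ii) applies to them.

*Step 1: the process.* Take independent random variables $y_0$, uniform on $[0,X)$, $\xi_m$ with density $g_1$, and $\ell_m$ with density $g_{n-1}$. For $m\ge1$ put
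$$x_m=y_{m-1}+\xi_m,\qquad y_m=x_m+\ell_m.$$
Modulo $X$, each $x_m$ is uniform and independent of all the $\xi$'s and $\ell$'s.

Enlarge the population to $[0,1)\times[0,1]^{\mathbb N}$, with the product measure. Its points $(i,U_1,U_2,\dots)$ are *copies* of the players. The copies in $A_m=\{U_m<u^i(x_m)\}$ *attend* at time $x_m$. Thus $|A_m|=\rho(x_m)$. Below, integrals without a differential are over this population, and $\mathbb E$ refers to the random times.

Start from $M_0=0$, with $A_0$ the whole population. In step $m$, abbreviate $x=x_m$, $\xi=\xi_m$, $\ell=\ell_m$, and evaluate $\rho,\hat\rho,\zeta$ at $x$. Put $j(x,s)=\log(c(x)/c(x+s))$ and
$$\omega=\int_{x-\xi}^xu^i(y)\,dy,\qquad Z=\log\Big(\frac1\rho\int_{A_m}e^{M_{m-1}+\omega}\Big),\qquad\delta=j(x,\ell)+\frac{n-2}\ell\int_0^\ell j(x,s)\,ds.$$
Define
$$M_m=M_{m-1}+\omega\ \text{ off }A_m,\qquad M_m=Z+\ell+\zeta+\delta\ \text{ on }A_m.$$
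If $\rho=0$, only the first rule is used. Note that $|\delta|<\log2$. By Jensen's inequality and $n\ge2$, the new value on $A_m$ satisfies
$$e^{M_m}\le\frac{e_{n-1}(D(x,x+\ell))}{c(x+\ell)\,g_{n-1}(\ell)}\cdot\frac1{c(x)}\int_{A_m}e^{M_{m-1}+\omega}.\tag{8}$$

*Step 2: an upper bound.* Condition on $y_0$. At a time $x\in[y_{m-1},x_m)$, give each copy the weight $\exp(M_{m-1}+\int_{y_{m-1}}^xu^i)$. At all other times give it weight zero. Let $Y^i(x)$ be the expected weight, averaged over the copies of $i$, and put $\tilde H=c^{-1}\int u^iY^i\mu(di)$. These functions are locally bounded. Indeed $M_m\le y_m+Bm$, and the number of steps in a bounded interval is dominated by a Poisson variable.

Weight grows at rate $u^i$. The next time $x_m$ arrives at rate one, and a fraction $u^i$ of the copies then gives up its weight. These two effects cancel in expectation. The weight of the other copies is only stored until $y_m$. So the sum of $Y^i$ and the expected stored weight changes only when attending copies receive their new weights. By (8),
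$$Y^i(x)\le1+\int_{y_0}^xu^i(y)\tilde H(y)\int_y^x\frac{e_{n-1}(D(y,y'))}{c(y')}\,dy'\,dy=1+\int_{y_0}^xe_n(D(y,x))u^i(y)\tilde H(y)\,dy.$$
Multiply by $u^i(x)$, integrate over $i$, and compare with (3). Gronwall's inequality gives $\tilde H\le2H/\varepsilon$. Consequently $Y^i(x)\le Be^{\Lambda x/X}$, uniformly in $i$ and $y_0$.

Weights do not decrease on $[y_m,x_{m+1})$. Hence, for $\alpha>\Lambda/X$ and every $m$,
$$\frac1{1+\alpha}\,\mathbb E\Big[e^{-\alpha y_m}\int e^{M_m}\Big]\le B\int_0^\infty e^{(\Lambda/X-\alpha)x}dx<\infty.$$
Since $\mathbb Ey_m=nm+X/2$, Jensen's inequality and Lemma 3(iii) give
$$\limsup_{m\to\infty}\frac{\mathbb E\Phi(M_m)}m\le\frac{n(V-\lambda)\Lambda}X.\tag{9}$$

*Step 3: equalizing the levels.* We pass from $M_{m-1}$ to $M_m$ through the function $M'$ that equals $Z-\xi$ on $A_m$ and $M_m$ elsewhere.

On $A_m$, put $\sigma=Z-M_{m-1}-\omega$. Then
$$M'-M_{m-1}=\sigma-(\xi-\omega),\qquad\int_{A_m}(1-e^{-\sigma})=0.$$
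Let $\nu=\Delta$ where $M'\ge M_{m-1}$, and $\nu=2\Delta$ elsewhere. Both functions are constant on $A_m\cap A_{m-1}$, so $\nu$ takes a single value $\nu_0$ there. If that set is empty, choose either value. For every real $\sigma$,
$$\nu\sigma\ge\nu_0(1-e^{-\sigma})-\big[\nu\log(\nu/\nu_0)-\nu+\nu_0\big].$$
The bracket vanishes when $\nu=\nu_0$ and is at most $(2\log2-1)\Delta$ otherwise. Since $0\le\omega\le\xi$, Lemma 3(i) gives
$$\Phi(M')-\Phi(M_{m-1})\ge\Delta\int_{A_m^c}\omega-2\Delta\int_{A_m}(\xi-\omega)-(2\log2-1)\Delta\,|A_m\setminus A_{m-1}|.$$
Each of the two integrals has expectation $X^{-1}\int_0^\infty g_1\gamma$. For $m\ge2$, the gap $x_m-x_{m-1}$ has density $g_n$, so $\mathbb E|A_m\setminus A_{m-1}|=X^{-1}\int_0^\infty g_n\gamma$. For $m=1$ this term is zero. By Lemma 1,
$$X\,\mathbb E[\Phi(M')-\Phi(M_{m-1})]\ge-\frac{4\log2-1}{n-1}\Delta Q.\tag{10}$$

*Step 4: moving the group.* We have $M_m=M'+\theta\mathbf 1_{A_m}$, with $\theta=\xi+\ell+\zeta+\delta$. If $\rho>1/k$, then $\zeta,\delta\ge0$ and $\theta^-=0$. If $\rho\le1/k$, then $0\le b\rho-F(\rho)\le(b-V)\hat\rho$. In the latter case use $\theta^-\le(\ell+\zeta)^-+(\xi+\delta)^-$.

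For $y\le0$ we have $\mathbb E(\xi+y)^-=e^y-1-y\le y^2/2$. The variable $\ell$ stochastically dominates $\xi$, and $\xi$ is independent of $\delta$. Write $\mathbb E_x$ for expectation given $x$ modulo $X$. Lemma 3(ii) yields
$$\mathbb E_x[\Phi(M_m)-\Phi(M')]\ge\Psi(\rho)+\chi(\rho)\,\mathbb E_x\delta-\frac{\log2}2\Delta\,\hat\rho\,\mathbb E_x\delta^-.\tag{11}$$
This also holds when $\rho=0$. The left side is then zero, and the right side is at most $-(b-V)\hat\rho\,(n-1-\log2)<0$.

From the definition of $\delta$,
$$\mathbb E_x\delta=\int_0^\infty\bar g_{n-1}(s)\,j(x,s)\,ds,\qquad\mathbb E_x\delta^-\le\int_0^\infty\bar g_{n-1}(s)\,j(x,s)^-ds.$$
Both $\chi(\rho)$ and $\log c$ are nondecreasing functions of $\rho$. The rearrangement inequality therefore gives $\int_0^X\chi(\rho(x))j(x,s)\,dx\ge0$. Moreover,
$$\hat\rho(x)\,j(x,s)^-\le p\,(\rho(x+s)-\rho(x))^+\le p\int u^i(x+s)(1-u^i(x))\,\mu(di).$$
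Integrating (11) over a period gives
$$X\,\mathbb E[\Phi(M_m)-\Phi(M')]\ge\int_0^X\Psi(\rho)\,dx-\frac{\log2}{2n}\Delta Q.$$
Add (10), sum over $m$, and apply (9). ∎

### A.6 Proof of Theorem 1

We first check that
$$\lambda\kappa>E_n\Delta\qquad\text{if }n\ge3,\text{ or if }n\ge2\text{ and }k\ge3.\tag{12}$$
Put $d=\Delta/k^p=(1+1/k)^p-1$. Then
$$\lambda/k^p=1-pV/k^p-d,\qquad\kappa=\log\Big(1+\frac1{1+d}\Big).$$
The right side of (6) increases with $k$, is concave in $p$, and equals one at $p=0$. So $pV/k^p$, like $d$, decreases in both $n$ and $k$. Also $E_n$ decreases in $n$. It therefore suffices to check two cases.

| $(n,k)$ | $d$ | $pV/k^p$ | $\kappa$ | $E_n$ | $\lambda\kappa/k^p$ | $E_nd$ |
|---|---|---|---|---|---|---|
| $(3,1)$ | $<0.2600$ | $<0.2764$ | $>0.584$ | $<1.002$ | $>0.270$ | $<0.261$ |
| $(2,3)$ | $<0.1548$ | $<0.3567$ | $>0.623$ | $<1.946$ | $>0.304$ | $<0.302$ |

This proves (12), and in particular $\lambda>0$. Add $\lambda$ times Lemma 2 to Lemma 4, and use $dx/c=R_z^p\,dt$. The result is
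$$nV\Lambda\ge nR_z^pT(\bar\rho-\rho_0)+\int_0^Xr(\rho)\,dx+(\lambda\kappa-E_n\Delta)Q,\tag{13}$$
where $r(\rho)=\Psi(\rho)+\lambda\rho(n+\zeta)-n(\rho-\rho_0)/c$. With $y=\rho/\hat\rho$, substitution gives
$$r(\rho)=\begin{cases}b\hat\rho\,(y\log y-y+1),&\rho\le\frac1{k+1},\\[2pt] n\,(F(\rho)-f(\rho)),&\frac1{k+1}\le\rho\le\frac1k,\\[2pt] \hat\rho\,\big[a(y-1)\log y-V(y-1-\log y)\big],&\rho\ge\frac1k.\end{cases}$$
For $y>1$ we have $(y-1)\log y>2(y-1-\log y)$, and we know that $a\ge V/2$. Thus $r$ is continuous on $[0,1]$ and positive except at $1/(k+1)$ and $1/k$, where it vanishes.

For $\bar\rho>0$, choose the edge containing $\bar\rho$ and drop the last two terms of (13). This gives $R_z^pP_n(\bar\rho)\le\Lambda/T$, which is (2). The case $\bar\rho=0$ is trivial. ∎

### A.7 Proof of Theorem 2

Along a suppressing sequence, $R_z\to R$ and $\Lambda/T\to1$. Choose an edge that contains $P_n^{-1}(R^{-p})$ and satisfies (12). Inequality (13) holds whatever the value of $\bar\rho$, so
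$$\limsup\bar\rho\le\rho_0+VR^{-p}=P_n^{-1}(R^{-p}).$$
Proposition 1, with $\varepsilon=1/T$, gives the matching lower bound on $\rho^*$.

Along an optimal sequence, the last two terms of (13) are $o(T)$, and $dx/dt$ stays between two positive constants. The properties of $r$ give (i). If $\rho^*$ is an endpoint of the edge, convergence of the mean forces concentration at $\rho^*$, so the choice of edge does not matter.

Let $\gamma_0$ be defined like $\gamma$, but in the original time. For fixed $\tau$, a change of variables gives $\int_0^\tau\gamma_0\le BQ$. By (4), $\gamma_0(\tau)=o(T)$. Both $|u-u'|$ and $u(1-u)$ are at most $u(1-u')+u'(1-u)$, which gives (ii). ∎

### A.8 Proof of Theorem 3

Whenever $W\ge0$, we have $z\le T/G\to0$. For the upper bounds it therefore suffices to consider suppressing sequences. The upper bound in (i) follows from Theorem 2.

Use a rota from Proposition 1, with mean activity $w$, as the system of caps. Every feasible schedule then has $GRI^f\le B\varepsilon G<1$ eventually. Raising an action from $u^i$ to $v^i$ lowers the cost by at least $\int(v^i-u^i)(1-GRI^f)\,dt$. So playing the cap is the unique best response, and $Gz/T\to0$. A rota of orders 1 and $\infty$ is a common cap, and it satisfies $\beta<1$ when $w<R^{-p}$.

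It remains to prove the upper bound in (ii). Let $v$ be a common cap and $u^i$ a best response. Put $q^i=GRS^i(T)$. The infection cost is strictly concave in the exposure $\int uI^f$. Hence every feasible $u$ satisfies
$$0\le J^i(u)-J^i(u^i)\le\int_0^T(u-u^i)(q^iI^f-1)\,dt,$$
and the second inequality is strict if the exposures differ. The set where $q^iI^f=1$ and $v>0$ is therefore null, and
$$u^i=v\,\mathbf 1_{\{q^iI^f<1\}}\quad\text{almost everywhere.}$$
This is the nested structure found in [4]. Actions at any two times are nonincreasing in $q^i$, so Chebyshev's association inequality gives $C(t,s)\ge\rho(t)\rho(s)$.

Consequently (3), with $c=1$ and the same $H$, remains true when every $u^i$ is replaced by $\rho$. Apply (5) to this symmetric schedule. Now $D/\tau$ is at least the average of $1/\rho$ in activity time. As in Lemma 2, $\int_0^X\rho\log(D/\tau)\ge-\int_0^X\rho\log\rho$. Hence
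$$n\Lambda\ge\int_0^X\rho\,\big(n-(n-2)\log\rho\big)\,dx\ge nR_z^pT\bar\rho.$$
Thus $\limsup W\le\limsup\bar\rho\le R^{-1/n}$. ∎
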